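# Locally indistinguishable networks of growing degree can need one driver node or almost all

Claude

*Autonomous unpublished manuscript*

**Abstract.** How far must one look around each node to learn how many driver nodes a network needs? We answer this question, up to a power of $\log\log N$, for the exact controllability of linear networks whose degrees may grow with their size $N$. For infinitely many $N$ we construct two connected, unweighted directed networks of maximum degree $N^{o(1)}$ in which corresponding nodes have identical neighbourhoods up to a radius of order $\log N/(\log\log N)^4$. One can be controlled from a single node, while the other needs $(1-o(1))N$ drivers. For undirected networks the two numbers are at most $N^{\varepsilon}$, for any fixed $\varepsilon>0$, and $(1-o(1))N$. Conversely, radius $O(\log N)$ determines the fraction of drivers to any fixed accuracy, for arbitrary structure and weights. The proof rests on unweighted networks that look feedforward at small scales, although their adjacency matrix is a low-rank perturbation of the identity. These networks also determine, up to a factor $O(\log^2T)$, how far below 1 the exponent of the minimum rank can fall in graphs with no odd cycle shorter than $T$.

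---

Two theories count the inputs needed to control a linear network. Structural controllability theory (SCT) treats the link weights as generic and reduces the count to a maximum matching [1,2]. Exact controllability theory (ECT) takes the weights as given and reduces it to the largest geometric multiplicity of an eigenvalue [3]. Both are phrased globally. Shen, Wang, Zhao and Lai [4] proposed to replace them by a dissection into local moves. They concluded that local structure suffices to determine controllability for arbitrary topology and weights, and asked for a version that needs no knowledge of the dominant eigenvalue.

Local moves can be chained, so the underlying question is how far information has to travel. Two cases are favourable. First, the matching that governs SCT can be approximated to fixed accuracy within radius $O(\log\Delta)$, where $\Delta$ is the maximum degree [5]. Some growth of this radius is necessary [5,6]. Second, in unweighted undirected networks of bounded degree, a bounded radius determines all eigenvalue multiplicities to within $\varepsilon N$, by Lück approximation [7,8]. Neither result covers ECT in the generality envisaged in [4].

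Here we show that in this generality exact controllability is almost as nonlocal as it could be. Two unweighted networks can agree around every node up to radius $c\log N/(\log\log N)^4$ and still lie at opposite ends of the controllability scale. Their degrees are small enough for the structural count to be locally determined at radius $O((\log\log N)^3)$. The two theories thus operate on very different length scales, even within one class of networks.

The construction also advances a problem on the rank of matrices with a prescribed pattern. Codenotti, Pudlák and Resta [9] conjectured that low rank and a nonzero diagonal force short odd alternating cycles. Haviv [10] disproved this over the reals, and Golovnev and Haviv [11] did so over finite fields. With no odd cycle shorter than $T$, Haviv's $n\times n$ matrices have rank $n^{1-\Omega(1/T^2)}$, a bound that gives nothing once $T$ exceeds the order of $\sqrt{\log n}$. We obtain $n^{1-\Omega(1/(T\log^2T))}$ with entries 0 and 1 only, and $n^{1-O(1/T)}$ is the limit. The zero–one question is the Rank–Ramsey problem of Beniamini, Linial and Shraibman [12], who obtained a polynomial saving with bounded clique number. Its triangle-free case is studied in [13].

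## Results

**Local indistinguishability and driver nodes.** Consider $\dot{\mathbf x}=A\mathbf x+B\mathbf u$ on $N$ nodes, where $A_{yx}$ is the weight of the link $x\to y$. The least number of input signals that makes the system controllable is [3]
$$
N_{\rm D}=\max_{\lambda\in\mathbb C}\ \dim\ker(A-\lambda I).
$$
Any set of actuated nodes that controls the network has at least $N_{\rm D}$ members.

Walks, cycles, distances and connectedness ignore link directions unless we say otherwise. The *$\rho$-ball* of a node is the rooted subnetwork induced on the nodes within distance $\rho$ of it, with directions and weights retained. Two networks are *$\rho$-indistinguishable* if some bijection between their nodes matches each node to one with an isomorphic $\rho$-ball. We write $\log$ for $\log_2$.

**Theorem 1.** *There are constants $c,C>0$ such that, for infinitely many $N$, there are connected unweighted directed networks $G$ and $G'$ on $N$ nodes, without self-loops, with the following properties.*

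1. *They are $\rho$-indistinguishable for some $\rho\ge c\log N/(\log\log N)^4$.*
2. *All degrees are at most $2^{C(\log\log N)^3}$.*
3. *$G$ is controllable by one signal applied at one node.*
4. *$N_{\rm D}(G')\ge(1-1/\log N)N$.*

Both networks have a perfect matching, so SCT assigns one driver to each. The dominant eigenvalue of $G'$ is 1. The phenomenon persists for undirected networks, and in the situation emphasized in [4], where zero dominates.

**Theorem 2.** *There are constants $c,C>0$ such that, for every fixed $0<\varepsilon<1$ and infinitely many $N$, there are connected simple unweighted undirected networks $G$ and $G'$ on $N$ nodes with the following properties. They are $\rho$-indistinguishable for some $\rho\ge c\varepsilon\log N/(\log\log N)^4$, and their degrees are at most $2^{C(\log\log N)^3}$. Moreover $N_{\rm D}(G)\le N^\varepsilon$, whereas the adjacency matrix of $G'$ has rank at most $N/\log N$.*

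The proofs are in Supplementary Notes 2–4. They have a direct consequence for driver selection. Suppose that the nodes receive independent, identically distributed labels, and that each decides from $N$ and its labelled $\rho$-ball whether to be actuated. The expected number of actuated nodes is then the same in $G$ and $G'$. A rule that always controls the network $G'$ of Theorem 1 therefore actuates, on average, almost every node of $G$, where one would do.

**The radius is nearly optimal.** The decomposition of Linial and Saks [14] gives the complementary bound (Supplementary Note 5).

**Proposition 1.** *If two networks on $N\ge2$ nodes, with arbitrary structure and weights, are $\rho$-indistinguishable with $\rho\ge3$, then their values of $N_{\rm D}$ differ by at most $2+4N\ln N/\lfloor\rho/3\rfloor$.*

The radius in Theorems 1 and 2 therefore cannot exceed $O(\log N)$.

**Networks that look feedforward.** The *net length* of a walk is its number of forward steps minus its number of backward steps. A directed network is *$T$-balanced* if every closed walk with fewer than $T$ steps has net length zero. Each ball of radius at most $T/2-1$ can then be arranged in layers, with every link going from one layer to the next. A feedforward network has no nonzero eigenvalue. In contrast, balanced networks can imitate any unweighted network up to a small error in rank.

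**Theorem 3.** *Let $L\ge2$ and $g\ge24L$ be integers, let $T=2^L$, and let $q$ be a prime with $T<q<2T$. Let $M_0$ be any $m\times m$ zero–one matrix with $m\le q^g$. There is a $T$-balanced unweighted directed network with $n=mq^{3gTL^2}$ nodes, and in- and out-degrees at most $mq^{2gL}$, whose adjacency matrix $M$ satisfies*
$$
\operatorname{rank}(M-M_0\otimes I)\le q^{-g/2}\,n .
$$

Theorems 1 and 2 use $M_0=(1)$. Taking a tournament instead gives the result on odd cycles.

**Corollary 1.** *For $T=2^L\ge4$ there are arbitrarily large simple undirected networks with no odd cycle shorter than $T$ whose $n\times n$ adjacency matrix satisfies*
$$
\operatorname{rank}(A+I)\le n^{1-1/(12T\log^2T)} .
$$
*Conversely, if the off-diagonal support of a matrix lies in an $n$-node network with no odd cycle shorter than $T$, and its diagonal entries are nonzero, then its rank is at least $\frac12n^{1-2/T}$.*

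**Principle of the construction.** Let $J$ be an all-ones matrix. Then $J-I$ has zero diagonal, yet it differs from $-I$ by rank one. We take many copies of a network and insert such a matrix at both ends of every link. Each link is thereby replaced by a bundle of links that all miss its original endpoints, while the adjacency matrix changes very little in rank.

The links carry colours, and links of the same colour that leave (or enter) the same node share an inserted matrix. This keeps the rank error small. After each round, the colours are refined to record a little about how each link missed. The key fact is that every round doubles the number of colours that a short closed walk of nonzero net length must use. After $L$ rounds, such a walk needs $2^L$ steps (Supplementary Note 1).

Multiplying distances by repeated substitution is also the idea behind the gap amplification of Braverman, Garg and Schvartzman [15] in network coding, where unbounded gaps have recently been obtained over finite fields [16]. Our proof does not use those results.

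## Discussion

For networks of unrestricted degree, no local rule improves substantially, in the radius it needs, on cutting the network into clusters of logarithmic diameter and doing linear algebra in each. This does not affect the validity of the elimination steps in [4]. It shows that any procedure assembled from such steps must sometimes carry information over a nearly logarithmic distance, even to tell one driver from almost $N$. The difficulty does not come from finely tuned weights, since all our weights equal 1. Nor does it come only from an unknown dominant eigenvalue, since in Theorem 2 that eigenvalue is zero.

Three questions remain open. First, a factor $(\log\log N)^4$ separates our radius from the upper bound. Second, in the undirected case we reach $N^\varepsilon$ drivers rather than one. Third, our degrees grow with $N$. For unweighted undirected networks this is unavoidable [8], but we do not know whether a bounded radius determines $N_{\rm D}/N$ to fixed accuracy when the degrees are bounded and the weights are arbitrary real numbers.

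## Supplementary Note 1: Balanced networks of low rank

We prove Theorem 3 and Corollary 1.

**Construction.** Put $\Lambda=\mathbb F_q^{\,g}$ and $Q=\mathbb F_q^{\,3gTL}$. The *lead* of a nonzero $u\in\Lambda$ is the pair consisting of the position and the value of its first nonzero coordinate. There are fewer than $gq$ leads.

We build directed networks $G_0,\dots,G_L$ with coloured links and adjacency matrices $M_0,\dots,M_L$. The network $G_0$ is given by $M_0$ and has a single colour. It may have self-loops, and a step along a loop is specified as forward or backward.

A *port* of $G_j$ is a triple $(x,c,\pm)$, where $x$ is a node and $c$ a colour. A link $e:x\to x'$ of colour $c$ has the two distinct ports $e^-=(x,c,-)$ and $e^+=(x',c,+)$. For each port $\pi$ we choose an injective linear map $\varphi_\pi:\Lambda\to Q$, subject to the following condition.

> **(I)** For every walk in $G_j$ with at most $T$ steps, the images of the maps $\varphi_\pi$, taken over the distinct ports of its links, form a direct sum.

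The nodes of $G_{j+1}$ are the pairs $(x,y)$ with $x$ a node of $G_j$ and $y\in Q$. For each link $e:x\to x'$ of colour $c$, each $y\in Q$ and all nonzero $u,v\in\Lambda$, the network $G_{j+1}$ has a link
$$
\bigl(x,\;y+\varphi_{e^-}(u)\bigr)\longrightarrow\bigl(x',\;y+\varphi_{e^+}(v)\bigr) \tag{1}
$$
of colour $(c,\operatorname{lead}u,\operatorname{lead}v)$. We say that this link *lies over* $e$, that its colour *refines* $c$, and that its *labels* at $e^-$ and $e^+$ are $u$ and $v$.

By (I), the link $e$ and the endpoints of (1) determine $u$, $v$ and $y$. Hence no parallel links arise, and every $M_j$ is a zero–one matrix. By induction, $G_j$ has $m|Q|^j$ nodes, at most $(gq)^{2j}$ colours, and in- and out-degrees at most $d_j=mq^{2gj}$.

**Existence of the maps.** We choose the maps one port at a time, as in the Gilbert–Varshamov argument. A port that belongs to no link receives any injective map. For the others it suffices to consider walks with exactly $T$ steps, since shorter ones can be extended by backtracking.

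Consider such a walk that uses the current port $\pi$. The images already chosen for its ports span a space $U$ of dimension at most $2Tg$, and we need $\varphi_\pi(u)\notin U$ for all $u\ne0$. A uniformly random linear map fails with probability at most $q^{g+2Tg}/|Q|$. For $j<L$, the number of $T$-step walks through a given node is at most
$$
(T+1)(2d_j)^T\le q^{\,T+gT(2L-1)} .
$$
The total failure probability is thus at most $q^{\,2gTL+gT+T+g}/q^{3gTL}<1$, so a suitable map exists.

**Rank.** Let $M_{j,c}$ be the adjacency matrix of the links of colour $c$ in $G_j$. Let $J_c^\pm$ be the block-diagonal matrix whose block on $\{x\}\times Q$ has entry 1 at $(y,y')$ exactly when $y-y'$ lies in the image of $\varphi_{(x,c,\pm)}$. It is a direct sum of all-ones matrices of order $q^g$, so its rank is $q^{-g}$ times its order. Definition (1) says that
$$
M_{j+1}=\sum_c\,(J_c^+-I)(M_{j,c}\otimes I)(J_c^--I).
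$$
For any matrix $X$,
$$
(J_c^+-I)X(J_c^--I)-X=J_c^+X(J_c^--I)-XJ_c^- .
$$
The rank of $M_{j+1}-M_j\otimes I$, divided by its order, is therefore at most $2(gq)^{2j}q^{-g}$. Tensoring with an identity matrix preserves this ratio. Summing over $j<L$ and using $2^L<q$ gives
$$
\frac{\operatorname{rank}(M_L-M_0\otimes I)}{n}\le(gq)^{2L}q^{-g}\le q^{\,2L+2\log g-g}\le q^{-g/2}.
$$
The last inequality holds because $2L\le g/12$, and $2\log g\le g/4$ for $g\ge48$.

**Balance.** For a closed walk in $G_j$, let $w(e)\in\mathbb F_q$ be the number of forward traversals of $e$ minus the number of backward ones. The *load* of a port is the sum of $w(e)$ over the links that have this port. A colour is *active* if one of its ports has nonzero load.

**Lemma 1.** *A closed walk in $G_j$ with at most $T$ steps and nonzero net length has at least $2^j$ active colours.*

*Proof.* In $G_0$, the loads of the ports with sign $+$ add up to the net length. This is nonzero in $\mathbb F_q$ because $q>T$, so the single colour is active.

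Now let $W'$ be such a walk in $G_{j+1}$, with traversal counts $w'$. It projects to a closed walk $W$ in $G_j$ with the same number of steps and the same net length. It suffices to show that each active colour of $W$ is refined by at least two active colours of $W'$.

Let $c'$ refine $c$, and let $\pi$ be a port of $G_j$ of colour $c$. Define
$$
a_{c'}(\pi)=\sum w'(e')\in\mathbb F_q,\qquad s_{c'}(\pi)=\sum w'(e')\,\ell_\pi(e')\in\Lambda .
$$
Both sums run over the links $e'$ of colour $c'$ lying over a link with port $\pi$, and $\ell_\pi(e')$ is the label of $e'$ at $\pi$. Both vanish unless $\pi$ is a port of a link of $W$.

Let $D_{c'}$ be the total change of the $Q$-coordinate over the steps of $W'$ of colour $c'$. By (1),
$$
D_{c'}=\sum_{\pi\text{ of colour }c}\operatorname{sign}(\pi)\,\varphi_\pi\bigl(s_{c'}(\pi)\bigr). \tag{2}
$$
Since $W'$ is closed, the $D_{c'}$ over all colours sum to zero. Condition (I), applied to $W$, gives
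$$
\sum_{c'\text{ refining }c}s_{c'}(\pi)=0\qquad\text{for every port $\pi$ of colour $c$}. \tag{3}
$$

Suppose that $c'$ is not active. For $\pi=(x,c,\pm)$, the number $a_{c'}(\pi)$ is the sum over $y\in Q$ of the loads of the ports $((x,y),c',\pm)$, so it is zero. Also, $D_{c'}$ is the sum of $\pm(\text{load})\cdot y$ over all ports $((x,y),c',\pm)$ of colour $c'$, so $D_{c'}=0$. By (2) and (I), we conclude that
$$
c'\text{ not active}\quad\Longrightarrow\quad a_{c'}(\pi)=0\ \text{ and }\ s_{c'}(\pi)=0\ \text{ for all }\pi. \tag{4}
$$

Finally, let $c$ be active for $W$, and let $\pi$ be one of its ports with nonzero load. That load equals $\sum_{c'}a_{c'}(\pi)$, so $a_{c'}(\pi)\ne0$ for some $c'$ refining $c$. All labels occurring in $s_{c'}(\pi)$ have the same lead, say position $i$ and value $t\ne0$. The $i$th coordinate of $s_{c'}(\pi)$ is therefore $t\,a_{c'}(\pi)\ne0$. By (3), a second refinement $c''\ne c'$ has $s_{c''}(\pi)\ne0$. By (4), both $c'$ and $c''$ are active. ∎

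A walk with $2^L$ active colours has at least $T$ steps. Thus $G_L$ is $T$-balanced, and Theorem 3 is proved. ∎

**Proof of Corollary 1.** Take $m=q^g$, and let $M_0$ have ones exactly above the diagonal, so that $M_0+M_0^{\mathsf T}=J-I$. Since $T\ge4$, the network of Theorem 3 has no self-loops or reciprocal links. Hence $A=M+M^{\mathsf T}$ describes a simple network. An odd cycle has odd net length, so it has at least $T$ links. Furthermore,
$$
\operatorname{rank}(A+I)\le\bigl(q^{-g}+2q^{-g/2}\bigr)n\le q^{-g/3}n .
$$
Since $n\le q^{4gTL^2}$, this is the stated bound, and $g$ may be arbitrarily large.

For the converse, pick a node and let $b_s$ be the size of its $s$-ball. Some $s\le T/2-1$ has $b_{s+1}\le n^{2/T}b_s$. The $s$-ball is bipartite, because there is no odd cycle of length at most $2s+1$. Keep its larger side, delete the $(s+1)$-ball, and repeat in what remains. The kept nodes form an independent set of size at least $\frac12n^{1-2/T}$. The corresponding principal submatrix is diagonal and invertible. ∎

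## Supplementary Note 2: Templates, rings and splicing

Fix a large $L$, and let $T$ and $q$ be as in Theorem 3. Put
$$
\rho=T/2-1,\qquad\delta=q^{-12L},\qquad n_0=q^{72TL^3}.
$$
Then $\delta<2^{-12L^2}$ and $\log n_0=\Theta(TL^4)$.

**Lemma 2.** *There is a connected $T$-balanced unweighted directed network on $n_1$ nodes, where $1/(2\delta)\le n_1\le n_0$, with degrees $2^{O(L^3)}$, whose adjacency matrix $S$ is invertible and satisfies $\operatorname{rank}(S-I)\le2\delta n_1$.*

*Proof.* Apply Theorem 3 with $M_0=(1)$ and $g=24L$. The resulting matrix has order $n_0$ and has $r\ge(1-\delta)n_0$ nonzero eigenvalues, counted algebraically. Their product is the sum of the principal $r\times r$ minors, so some principal $r\times r$ submatrix is invertible. It differs from $I$ by rank at most $\delta n_0\le2\delta r$. By averaging, one connected component of the corresponding subnetwork satisfies the rank bound, and its matrix $S$ is invertible. There are no self-loops, so $S\ne I$ and $2\delta n_1\ge1$. ∎

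To treat both theorems together, we allow undirected links alongside directed ones. They contribute zero to the net length.

*Attaching a cycle* to a network means adding a new directed cycle of length $T$, together with one link from an old node into that cycle. This preserves connectedness and $T$-balance. It also preserves invertibility of the matrix of directed links, which becomes block triangular.

A *template* $H$ is a connected $T$-balanced network obtained by attaching a cycle, whose matrix $M$ of directed links is invertible. We write $K$ for the symmetric matrix of its undirected links, and we fix a link $a\to b$ of the attached cycle. The node $a$ has out-degree one.

Let $X_1,\dots,X_h$, with $h\ge T$, be zero–one matrices of the same order as $M$. Their *ring* has nodes $(x,i)$, where $x$ is a node of $H$ and $i\in\mathbb Z/h\mathbb Z$. The links from layer $i-1$ to layer $i$ are given by $X_i$, and those inside each layer by $K$.

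**Lemma 3.** *The $\rho$-ball of $(x,i)$ depends only on $x$ and on the window $(X_{i-\rho+1},\dots,X_{i+\rho})$. If all these matrices equal $M$, then $(y,j)\mapsto y$ maps it isomorphically onto the $\rho$-ball of $x$ in $H$.*

*Proof.* The ball lies in layers $i-\rho,\dots,i+\rho$. As $h\ge2\rho+2$, these layers are distinct and no link wraps around from the last to the first. This proves the first claim.

For $y$ in the $\rho$-ball of $x$ in $H$, let $f(y)$ be the net length of a chosen shortest path from $x$ to $y$. A link inside the ball, together with the two chosen paths, forms a closed walk with at most $2\rho+1<T$ steps. Hence $f$ increases by one along directed links and is constant along undirected ones. It follows that every walk of at most $\rho$ steps from $(x,i)$ ends at a node $(y,i+f(y))$, and that $y\mapsto(y,i+f(y))$ is the inverse isomorphism. ∎

Call a link $a'\to b'$ of a network a *handle* if it satisfies two conditions:

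- it lies on a cycle, but on no cycle shorter than $T$;
- after it is deleted, the $\rho$-balls of $a'$ and $b'$ are isomorphic to those of $a$ and $b$ in $H$ with $a\to b$ deleted.

In particular, $a\to b$ is a handle of $H$. To *splice* two disjoint networks along handles $a'\to b'$ and $a''\to b''$, replace these links by $a'\to b''$ and $a''\to b'$. This changes the matrix of directed links by rank one.

**Lemma 4.** *Splicing two connected networks gives a connected network in which every node retains its $\rho$-ball up to isomorphism. The two new links are handles.*

*Proof.* Each network stays connected when its handle is deleted, and the two ends of the handle are then at distance at least $T-1>2\rho$. So the spliced network is connected, and the new links are handles.

Let $v$ be a node of the first network, and measure distances with the handle deleted. At most one of $a',b'$ is within distance $\rho$ of $v$. If neither is at distance less than $\rho$, the ball of $v$ is unaffected. Otherwise suppose, by symmetry, that $a'$ is at distance $d<\rho$.

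The original ball of $v$ then consists of two pieces joined by the handle: its $\rho$-ball with the handle deleted, and the $(\rho-d-1)$-ball of $b'$. These pieces neither meet nor have another link between them, since otherwise $a'$ and $b'$ would be within distance $2\rho$. Splicing replaces the second piece by the isomorphic ball of $b''$. The same argument applies to the second network. ∎

## Supplementary Note 3: Directed networks

We prove Theorem 1. Attach a cycle to the network of Lemma 2. This gives a template $H$ with $K=0$, with $n=n_1+T\le2n_0$ nodes, and with
$$
\operatorname{rank}(M-I)\le2\delta n_1+T\le4T\delta n. \tag{5}
$$
Put $k=n_0^5$ and $Z=M^{T+k}$. Write $E_{xy}$ for a matrix unit and $e_1$ for the first coordinate vector.

**Lemma 5.** *There are $s\le2n^4$ matrices $F_1,\dots,F_s$ of the form $I+E_{xy}$ with $x\ne y$, including every $I+E_{x,x+1}$, such that $e_1,Pe_1,\dots,P^{n-1}e_1$ are linearly independent for $P=F_s\cdots F_1Z$.*

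*Proof.* Let $P_0$ be the cyclic shift matrix with one entry rescaled so that $\det P_0=\det Z$. It has the required independence property. By Gaussian elimination, $P_0Z^{-1}\in\mathrm{SL}_n(\mathbb R)$ is a product of at most $n(n+1)$ matrices $I+tE_{xy}$ with $x\ne y$. Append the factors $I+tE_{x,x+1}$ with $t=0$. There are now at most $2n^2$ factors.

Regard their coefficients $t$ as independent variables, and let $P$ be their product times $Z$. Then $\det[e_1,Pe_1,\dots,P^{n-1}e_1]$ is a nonzero polynomial of degree less than $n^2$ in each variable. It is therefore nonzero at some point with all coordinates in $\{1,\dots,n^2\}$. At that point, write each factor as $I+tE_{xy}=(I+E_{xy})^t$. ∎

**The network with one driver.** Let $G$ be the ring of $T+k$ copies of $M$ followed by $F_1,\dots,F_s$. It has $h=T+k+s$ layers and $N=nh$ nodes. Apply one signal at the first node of layer 0.

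If $A$ is the adjacency matrix of $G$, then $A^{jh+i}$ sends the input vector to $X_i\cdots X_1P^je_1$ in layer $i$, for $0\le i<h$. All the $X_i$ are invertible. By Lemma 5, these vectors span layer $i$ as $j$ runs over $0,\dots,n-1$. Kalman's rank condition holds, so $G$ is controllable from one node. In particular it is connected.

**The network with almost $N$ drivers.** Let $D$ be the shorter ring of $T$ copies of $M$ followed by the same $F_1,\dots,F_s$. Since $2\rho<T$, the windows of $G$ are those of $D$ together with $k$ further windows consisting only of $M$. By Lemma 3, $G$ is $\rho$-indistinguishable from the disjoint union of $D$ and $k$ copies of $H$.

The ring $D$ is connected. Indeed, the identity parts of the $F_i$ and the factors $I+E_{x,x+1}$ connect all nodes in the layers joined by the $F_i$. Every other node reaches these layers by following outgoing links.

The ring $D$ also has a handle, namely $(a,T/2)\to(b,T/2+1)$. Lemma 3 applies at both ends of this link. It gives the required balls and excludes cycles shorter than $T$. The adjacency matrix of $D$ is invertible, so a nonzero term of its determinant covers the nodes by disjoint directed cycles. This cover contains the link, whose tail has out-degree one.

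Splice the $k$ copies of $H$ onto $D$ one at a time, and call the result $G'$. By Lemma 4, it is connected and $\rho$-indistinguishable from $G$. The ring $D$ has at most $3n^5\le\delta N$ nodes, and $k\le N/n\le2\delta N$. By (5), the adjacency matrix $A'$ of $G'$ satisfies
$$
\operatorname{rank}(A'-I)\le\delta N+4T\delta nk+k\le5T\delta N .
$$

**Parameters.** We have $n_0^5\le N\le n_0^7$, so $\log N=\Theta(2^LL^4)$ and $L\sim\log\log N$. This gives the stated radius and degree bounds. For large $L$ it also gives $5T\delta\le1/\log N$. Theorem 1 follows. ∎

The networks $G$, $D$ and $H$ have invertible adjacency matrices, and hence covers by disjoint directed cycles. The handles we used belong to these covers, so splicing produces such a cover of $G'$. These covers are the perfect matchings mentioned after Theorem 1.

## Supplementary Note 4: Undirected networks

We prove Theorem 2. Let $\mu=1/\delta$, and let $J$ be the all-ones matrix of order $\mu$. Then
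$$
K_0=J\otimes I+I\otimes J-2I
$$
is the adjacency matrix of the $\mu\times\mu$ rook's graph, and $\operatorname{rank}(K_0+2I)\le2\mu$.

On $n_1\mu^2$ nodes, take the directed links $S\otimes I$ and the undirected links $I\otimes K_0$. This network is connected. It is $T$-balanced, as one sees by projecting walks to the first factor. Attaching a cycle gives a template $H$ with $n\le n_0^2$ nodes and degrees $2^{O(L^3)}$.

When directions are forgotten, $H$ becomes a simple network with adjacency matrix $M+M^{\mathsf T}+K$. Away from the $T$ added rows and columns, this matrix equals
$$
(S+S^{\mathsf T}-2I)\otimes I+I\otimes(K_0+2I).
$$
Its rank is therefore at most $6\delta n+2T\le7\delta n$, where we used $n\ge\mu^2$.

Let $k$ be the least odd integer with $k\ge n_0^{3/\varepsilon}$, and put $N=kn$. Let $G$ be the ring of $k$ copies of $M$, and let $G'$ be obtained by splicing $k$ copies of $H$. Then forget all directions in both. By Lemmas 3 and 4, these networks are $\rho$-indistinguishable and $G'$ is connected. The ring $G$ is connected too, since $H$ is connected and one turn around the attached cycle shifts the layer by $T$, which is coprime to $k$.

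Each splice changes the symmetric adjacency matrix by rank at most two. The adjacency matrix of $G'$ thus has rank at most $k(7\delta n+2)\le8\delta N$.

An eigenvector of $G$ with eigenvalue $\lambda$ and layer components $z_i$ satisfies
$$
Mz_{i-1}+Kz_i+M^{\mathsf T}z_{i+1}=\lambda z_i .
$$
Since $M$ is invertible, it is determined by $z_0$ and $z_1$. Hence $N_{\rm D}(G)\le2n\le n_0^3\le N^\varepsilon$.

Finally, $\log N=\Theta(2^LL^4/\varepsilon)$. For fixed $\varepsilon$ and large $L$, this gives the stated radius and degree bounds, as well as $8\delta\le1/\log N$. ∎

## Supplementary Note 5: Logarithmic radius suffices

We prove Proposition 1 using the random decomposition of [14]. Put $R=\lfloor\rho/3\rfloor$ and $p=2\ln N/R$. We may assume $p<1$, since otherwise the bound is trivial.

Each node $x$ independently draws a uniform priority in $[0,1]$ and a radius $r_x\in\{0,\dots,R\}$, with $\Pr(r_x\ge j)=(1-p)^j$ for $0\le j\le R$. A node $v$ selects the node $x$ of highest priority with $d(v,x)\le r_x$. It is *kept* if this inequality is strict, and deleted otherwise.

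Conditionally on selecting a given node at distance less than $R$, the node $v$ is deleted with probability $p$. The probability that any radius equals $R$ is at most $N(1-p)^R\le1/N$. So the expected number of deleted nodes is at most $pN+1$.

Adjacent kept nodes select the same node, because the selection of each is a candidate for the other. The component $\mathcal C(v)$ of a kept node $v$ in the kept subnetwork therefore lies within distance $2R-2$ of $v$. It is determined by the $3R$-ball of $v$ and the random choices made there.

Fix $\lambda$, and write $m_\lambda$ for its geometric multiplicity. In the kept subnetwork this multiplicity equals
$$
\sum_{v\text{ kept}}\frac{m_\lambda(\mathcal C(v))}{|\mathcal C(v)|}.
$$
The expectation of this sum is the same for two $\rho$-indistinguishable networks. Deleting one node changes $m_\lambda$ by at most one. The multiplicities of $\lambda$ in the two original networks thus differ by at most $2(pN+1)$. This holds for every $\lambda$, so it holds for the maxima. ∎
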